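# Computational Limits of Pricing in Consumer Networks with Nonlinear Utilities: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much revenue a computationally efficient monopolist can earn in the network market of Bracale and Michailidis (2026), where utilities are nonlinear and externalities may have either sign. Their variational condition makes the consumer equilibrium unique. Suppose that it holds with relative margin $1/\kappa$, that price sensitivities equal one, and that marginal utilities are piecewise linear on bounded intervals. For every sufficiently large fixed $\kappa$, we prove that optimal revenue is NP-hard to approximate within a factor $\frac12\ln\kappa-60$, even on symmetric networks. We also give a polynomial-time algorithm that, using prices of either sign, comes arbitrarily close to the factor $\frac12\ln\kappa+1$. Unless P = NP, this determines the best factor up to an additive constant.

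When consumers share one smooth utility, we give an explicit network strength up to which pricing is a concave program. Between that threshold and the uniqueness bound, pricing is NP-hard to approximate within some constant factor. For logit utility, the two values are $27/8$ and $4$. Consequently, unless NP ⊆ BPP, no polynomial-time policy for $N$ consumers has regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$ over $T$ rounds, even if it is told the utilities.

## 1 Introduction and Related Work

A seller who prices over a social network has two problems to solve. It must predict how consumers respond to prices, and it must choose the prices. With linear–quadratic utilities and equal price sensitivities, one spectral condition settles both: it makes the equilibrium unique and the revenue concave in quantities.

Bracale and Michailidis (2026) extend the equilibrium theory to nonlinear utilities on directed, signed networks. They prove uniqueness under either a *contraction* or a *variational* condition. Under the latter, their Theorem 4 states a sublinear regret bound for a policy that exactly maximizes an estimated revenue function. Their Remark 9 assigns this maximization a cost linear in the network size, and their Appendix I multiplies that cost by an unspecified number of iterations.

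In this paper, we determine how much of the seller's problem the variational condition makes tractable. With the normalization above and unrestricted prices, an efficient seller can guarantee a fraction of about $2/\ln\kappa$ of the optimum, whatever the number of consumers. Unless P = NP, neither the logarithm nor the constant $2$ can be improved.

**Prior Work on Pricing in Networks.** Candogan et al. (2012) and Bloch and Quérou (2013) give explicit discriminatory prices for linear demand. The former also prove NP-hardness, through Max-Cut, when the seller must choose between two given prices. Our lower bounds need no such menu. Cai et al. (2024) study nonlinear interactions with quadratic private costs. Du et al. (2016) show that strong network effects make a logit seller price identical products differently. A similar loss of symmetry drives our Theorem 3.

For indivisible goods, Hartline et al. (2008) and Cao et al. (2014) give constant-factor algorithms for sequential selling under positive and negative externalities, respectively. Eden et al. (2017) prove polynomial inapproximability for social goods. Chen et al. (2010) and Hajiaghayi and Mahdavi (2026) prove hardness of computing equilibria in other network markets. Our hard markets are strongly monotone games (see Parise and Ozdaglar, 2019), and their equilibria are easy to compute. We know of no earlier inapproximability result for unrestricted discriminatory pricing in this class.

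**Prior Work on Logarithmic Thresholds.** The closest techniques come from unique coverage and envy-free pricing (Demaine et al., 2008; Chalermsook et al., 2012). In particular, Guruswami and Lee (2017) prove $\Omega(\log k)$ hardness for 1-in-$k$ Hitting Set. We borrow the idea that a good solution serves many scales at once, while any other solution serves essentially one. Our reduction must also control a spectral margin, and it loses only an additive constant. Its random subsets follow the biased long code of Dinur and Safra (2005). Our algorithm combines ironing (Myerson, 1981) with the logarithmic randomization used in robust pricing (Eren and Maglaras, 2010).

We make three **key contributions**, all for unit price sensitivities.

1. **A lower bound under the variational condition.** For piecewise-linear marginal utilities and large $\kappa$, the factor $\frac12\ln\kappa-60$ is NP-hard to achieve, with or without negative prices (Theorem 1).
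2. **A matching algorithm.** In the same class, with unrestricted prices, the factor $\frac12\ln\kappa+1$ is achievable to arbitrary precision (Theorem 2).
3. **A tractability threshold for each smooth utility.** The curvature of $xh'(x)$ decides where pricing becomes hard (Theorem 3). This gives a linear regret lower bound for efficient policies at polynomial horizons, unless NP ⊆ BPP (Corollary 1).

**General notation.** Vectors and matrices are bold. We write $\rho(\cdot)$ for the spectral radius, $|\mathbf G|$ for the entrywise absolute value, and $\mathbf G_s=(\mathbf G+\mathbf G^\top)/2$. The symbol $\succeq$ denotes the positive semidefinite order.

## 2 Problem Formulation

**Model Setup.** There are $N$ consumers, a network $\mathbf G\in\mathbb R^{N\times N}$ with zero diagonal, and an intensity $\delta\ge0$. Consumer $i$ chooses $x_i\in\mathcal X_i=[0,\bar x_i]$. Let $\mathcal X=\prod_i\mathcal X_i$.

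**Consumer objective.** At price $p_i$, consumer $i$ maximizes
$$u_i=\bigl(a_i-p_i+\delta(\mathbf G\mathbf x)_i\bigr)x_i-h_i(x_i).$$
The function $h_i$ is $\mu_i$-strongly convex, with derivative $\phi_i$. A market with price sensitivities $b_i>0$ takes this form after $u_i$ is divided by $b_i$. All conditions below refer to the market after this division.

Set $\mathbf D=\operatorname{diag}(\mu_i)$ and $\mathbf M=\mathbf D-\delta\mathbf G_s$. The variational condition is $\mathbf M\succ0$, and the contraction condition is $\rho(\delta\mathbf D^{-1}|\mathbf G|)<1$. Either gives a unique equilibrium $\mathbf x^\star(\mathbf p)$ at every price vector (Bracale and Michailidis, 2026, Theorem 2).

**Seller objective.** Revenue is $r(\mathbf p)=\mathbf p^\top\mathbf x^\star(\mathbf p)$, and $r^\star=\sup_{\mathbf p\in\mathcal P}r(\mathbf p)$. Unless stated otherwise, $\mathcal P=\mathbb R^N$. A price vector *achieves factor* $c$ if $r(\mathbf p)\ge r^\star/c$.

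**Definition 1.** For $\kappa\ge1$, the class $\mathcal M_\kappa$ consists of the markets with rational data, explicitly listed continuous piecewise-linear $\phi_i$, and
$$\mathbf M\succeq\mathbf D/\kappa .$$

**Remark 1 (Economic Interpretation).** If $\mathbf D=\mathbf I$ and $\mathbf G$ is symmetric, the smallest admissible $\kappa$ is $\|(\mathbf I-\delta\mathbf G)^{-1}\|_2$. It is the norm of the Katz–Bonacich resolvent, and it bounds how much the network can amplify a price change.

### 2.1 Pricing in consumption space

Define
$$w_i(x)=a_i-\phi_i(x)+\mu_ix,\qquad R_i(x)=xw_i(x),\qquad \mathbf Q(\mathbf x)=\mathbf a-\boldsymbol\phi(\mathbf x)+\delta\mathbf G\mathbf x .$$
Strong convexity says exactly that each $w_i$ is nonincreasing. Put
$$\mathcal R(\mathbf x)=\mathbf x^\top\mathbf Q(\mathbf x)=\sum_iR_i(x_i)-\mathbf x^\top\mathbf M\mathbf x. \tag{1}$$

**Lemma 1.** *Suppose the equilibrium is unique at every price vector. Then $r(\mathbf Q(\mathbf x))=\mathcal R(\mathbf x)$ and $r(\mathbf p)\le\mathcal R(\mathbf x^\star(\mathbf p))$, so $r^\star=\max_{\mathcal X}\mathcal R$. If $\mathbf G$ is symmetric and all $w_i$ are finite and nonnegative, some optimal price vector is nonnegative.*

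## 3 Seller optimization under the variational condition

### 3.1 The lower bound

**Theorem 1 (Inapproximability).** *Fix $\kappa\ge e^{122}$. On $\mathcal M_\kappa$, it is NP-hard to approximate $r^\star$ within a factor*
$$\tfrac12\ln\kappa-60,$$
*or to find prices achieving that factor. This holds even if $\mathbf G$ is symmetric and each $\phi_i$ has at most three pieces. It holds for both $\mathcal P=\mathbb R^N$ and $\mathcal P=\mathbb R^N_+$.*

The construction has tiers of buyers. Tier $k$ pays only for quantities up to about $k^6$, and the network pushes all tiers toward a common average consumption. If consumption is concentrated near that average, total revenue is at most about $1$.

A solution of a Label Cover instance lets the seller place the excess consumption on a fraction $1/k$ of tier $k$. The remaining buyers stay at their most profitable quantity, and the tier pays about $6/k$. The margin $1/\kappa$ makes this affordable for quantities up to $\sqrt\kappa$. Summing over $k\le\kappa^{1/12}$ gives $\frac12\ln\kappa$.

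### 3.2 A matching algorithm

Let $X_i\in\mathcal X_i$ be independent random quantities with means $z_i$. Since $M_{ii}=\mu_i$,
$$\mathbb E\mathcal R(\mathbf X)=\sum_i\mathbb ER_i(X_i)-\mathbf z^\top\mathbf M\mathbf z-\sum_i\mu_i\operatorname{Var}X_i. \tag{2}$$
For $0<t_0\le\kappa^{-1/2}$, we relax the problem by discounting the last term:
$$\Phi(\mathbf X)=\sum_i\mathbb ER_i(X_i)-\mathbf z^\top\mathbf M\mathbf z-t_0^2\sum_i\mu_i\operatorname{Var}X_i. \tag{3}$$
The margin makes $\Phi$ concave in the marginal laws.

> **Algorithm 1 (Ironing and scaling)**
>
> **Require:** a market in $\mathcal M_\kappa$ and a rational $t_0\in(0,\kappa^{-1/2}]$.
>
> 1. Maximize $\Phi$, with each $X_i$ supported on two points $x_i^-\le x_i^+$. Let $\mathbf z=\mathbb E\mathbf X$.
> 2. If $x_i^-\ge t_0z_i$, set $Y_i=t_0z_i$. Otherwise, set $Y_i=x_i^-+\frac{t_0z_i-x_i^-}{z_i-x_i^-}(X_i-x_i^-)$.
> 3. Find $\mathbf y$ with $\mathcal R(\mathbf y)\ge\mathbb E\mathcal R(\mathbf Y)$ by conditional expectations.
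> 4. Let $\mathbf x$ maximize $\mathcal R$ over $\{\mathbf y\}\cup\{t\mathbf z:t_0\le t\le1\}$. Post $\mathbf Q(\mathbf x)$.

**Theorem 2 (Approximation).** *Fix $\kappa\ge1$. Given a market in $\mathcal M_\kappa$ and $\varepsilon\in(0,1)$, Algorithm 1 can be implemented deterministically, in time polynomial in the input length and $\ln(1/\varepsilon)$, to return $\mathbf p\in\mathbb R^N$ with*
$$r(\mathbf p)\ge\frac{1-\varepsilon}{1+\frac12\ln\kappa}\,r^\star .$$

Thus, unless P = NP, the best polynomial-time factor on $\mathcal M_\kappa$ is $\frac12\ln\kappa+O(1)$.

**Remark 2 (Nonlinearity and signs).** The hard markets use both nonlinear utilities and externalities of both signs. With linear–quadratic utilities, $\mathcal R$ is concave. If $\mathbf G_s$ is entrywise nonnegative, $\mathcal R$ is supermodular, so it can be maximized over any product of finite grids in time polynomial in the sum of their sizes (Bach, 2019). If $\mathbf G_s$ is entrywise nonpositive, the factor $4+\varepsilon$ is achievable for every $\kappa$ (Appendix C).

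**Remark 3 (Contraction vs. Variational Condition).** Theorem 2 has no analogue under contraction alone. On acyclic networks, where $\rho(|\mathbf G|)=0$, the factor $N^{1-\varepsilon}$ is NP-hard even for linear–quadratic utilities. The same example shows that the margin must be measured after normalizing the price sensitivities (Appendix A).

## 4 Pricing and learning with a common utility

Suppose all consumers share a function $h$ that is continuous on $[0,\bar x]$ and three times continuously differentiable in the interior. Its derivative $\phi$ may diverge at the endpoints. Assume $\mu=\inf h''>0$, and define
$$V(x)=x\phi(x),\qquad \lambda^\star(h)=\tfrac12\inf_{0<x<\bar x}V''(x).$$
The variational condition now reads $\delta\lambda_{\max}(\mathbf G_s)<\mu$.

**Theorem 3 (Tractability threshold).** *For every such $h$, we have $\lambda^\star(h)\le\mu$, and the following hold.*

1. *If $\delta\lambda_{\max}(\mathbf G_s)\le\lambda^\star(h)$, then $\mathcal R$ is concave.*
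2. *Fix $\lambda$ with $\max\{\lambda^\star(h),0\}<\lambda<\mu$. For some $\gamma>0$, it is NP-hard to approximate $r^\star$ within an additive $\gamma N$, or within a factor $1+\gamma$, on symmetric networks with $\rho(\delta|\mathbf G|)\le\lambda$. This holds even if all $a_i$ are equal, all externalities are nonpositive, and every consumer has at most four neighbors.*

The markets in part 2 satisfy both uniqueness conditions. Direct differentiation gives these thresholds for utilities considered by Bracale and Michailidis.

| Utility | $V''(x)$ | Pricing threshold $\lambda^\star$ | Uniqueness bound $\mu$ |
|---|---|---|---|
| Linear–quadratic | $2$ | $1$ | $1$ |
| Exponential, $h=e^{\theta x}-1$, $\theta>0$ | $\theta^2e^{\theta x}(2+\theta x)$ | $\theta^2$ | $\theta^2$ |
| Power, $\phi=x^\theta$ on $[0,1]$, $0<\theta<1$ | $\theta(1+\theta)x^{\theta-1}$ | $\theta(1+\theta)/2$ | $\theta$ |
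| Logit, $\phi=\ln\frac{x}{1-x}$ | $\frac1{x(1-x)^2}$ | $27/8$ | $4$ |

For online pricing, let $\mathrm{Reg}(T)=\sum_{t\le T}(r^\star-r(\mathbf p^t))$. Call a randomized policy *efficient* if it runs in time polynomial in $N$ and $T$ and needs its feedback only to polynomially many digits of accuracy.

**Corollary 1 (Linear regret for efficient policies).** *Assume NP ⊄ BPP. There are $\gamma>0$ and a family of markets with identical logit consumers such that, for every efficient policy and every polynomial horizon $T=T(N)$,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\gamma NT$$
*on infinitely many members of the family. This holds even if the policy is told the utilities. The markets have a compact price box, noiseless feedback, interior equilibria, Lipschitz $\phi$ on compact consumption sets, and $\mathbf M\succ m\mathbf I$ with $m>0$. All constants are independent of $N$.*

These markets meet the stated hypotheses of Theorem 4 of Bracale and Michailidis (2026). Taking $T$ to be a large power of $N$ shows that no efficient policy has regret $O(N^kT^{1-\beta})$ for any $k,\beta>0$. In particular, that theorem's regret rate cannot be combined with polynomial running time, even for a single consumer type.

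## 5 Future directions: addressing limitations

The constant $60$ is not optimized, so Theorem 1 is informative only for very large $\kappa$. Theorem 3 gives hardness at moderate margins, but the exact factor there remains open. Algorithm 1 may subsidize some consumers, and we do not know whether its guarantee can be matched with nonnegative prices. Finally, the buyers in Theorem 1 have nonconcave stand-alone revenue curves. It would be useful to know whether concave curves permit a factor independent of $\kappa$.

## Appendix Roadmap

- **Appendix A** proves Lemma 1 and Remark 3.
- **Appendix B** proves the lower bound, Theorem 1.
- **Appendix C** proves Theorem 2 and the factor $4$ in Remark 2.
- **Appendix D** proves Theorem 3 and Corollary 1.

## A Pricing in consumption space

**Proof of Lemma 1.** A profile $\mathbf x$ is an equilibrium at $\mathbf p$ exactly when
$$(Q_i(\mathbf x)-p_i)(y-x_i)\le0\qquad\text{for all $i$ and all }y\in\mathcal X_i.$$
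This holds for $\mathbf p=\mathbf Q(\mathbf x)$. At any equilibrium, taking $y=0$ gives $p_ix_i\le Q_i(\mathbf x)x_i$. The first assertions follow.

Now let $\mathbf G$ be symmetric, let all $w_i\ge0$, and let $\mathbf x$ maximize $\mathcal R$. For $0<d\le x_i$, monotonicity of $w_i$ gives
$$0\ge\mathcal R(\mathbf x-d\mathbf e_i)-\mathcal R(\mathbf x)\ge-dw_i(x_i)+2d(\mathbf M\mathbf x)_i-d^2\mu_i .$$
Hence, if $x_i>0$, then $(\mathbf M\mathbf x)_i\le w_i(x_i)/2$, and so $Q_i(\mathbf x)=w_i(x_i)-(\mathbf M\mathbf x)_i\ge0$. If $x_i=0$, raising the price to $\max\{Q_i(\mathbf x),0\}$ preserves both the equilibrium and the revenue. ∎

**Proof of Remark 3.** Given a graph $H$, take $\mathcal X_i=[0,1]$, $a_i=2$, $\phi_i(x)=x$ and $\delta=1$. Set $g_{ij}=-2$ for edges $\{i,j\}$ with $j<i$, and set all other entries to zero. Then $\rho(|\mathbf G|)=0$ and
$$\mathcal R(\mathbf x)=\sum_i(2x_i-x_i^2)-2\sum_{\{i,j\}\in H}x_ix_j .$$

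We use the argument of Motzkin and Straus (1965). For an edge $\{i,j\}$, this function is affine along $\mathbf e_i-\mathbf e_j$. Within $\mathbb R_+^N$, we can therefore move to a point with independent support without lowering its value. Since $2x-x^2\le1$, with equality at $1$, the maximum is the independence number of $H$. That number is NP-hard to approximate within $N^{1-\varepsilon}$ for every $\varepsilon>0$ (Zuckerman, 2007).

Multiplying $u_i$ by $b_i=(2N)^{-2i}$ changes neither demand nor revenue. Afterwards, every entry of $\mathbf D^{-1/2}\mathbf G_s\mathbf D^{-1/2}$ has magnitude at most $1/(2N)$. The unnormalized market thus satisfies $\mathbf M\succeq\mathbf D/2$. ∎

## B Proof of Theorem 1

A Label Cover instance consists of a bipartite graph $(U,W,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=(u,v)\in E$ if $\pi_e(\ell_u)=\ell_v$. We use the following result.

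**Label Cover theorem** (Arora et al., 1998; Raz, 1998). *For every $\tau>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a fraction $\tau$ of the edges.*

Set
$$n=\lfloor\kappa^{1/12}\rfloor>10^4,\qquad \kappa_0=n^{12},\qquad \tau=\frac1{12n^2(n+3)^4}.$$

**Step 1: The tiers.** For integers $k\ge-2$, put
$$q_k=k^6,\qquad \nu_k=(k+10)^{-6}-(k+11)^{-6}\le6(k+10)^{-7}.$$
The tiers are $k=2,\dots,n$. Let $\omega_k$ equal $\nu_k$ on $[0,q_k]$, vanish on $[q_{k+1},\infty)$, and be linear in between. Define
$$\Delta_k(x,A)=x\omega_k(x)-k^{-11}(x-A)^2 .$$

**Lemma 2.** *For every tier $k$ and all $x,A\ge0$,*
$$\Delta_k(x,A)\le\nu_kA+\frac9{(k+10)^3}, \tag{4}$$
$$\Delta_k(x,A)\le\frac6{k+10}\,\mathbf 1\{A<q_{k+2}\}. \tag{5}$$

*Proof.* We have $x\omega_k(x)\le\nu_kA+\nu_k(x-A)$. Also, for every real $d$,
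$$\nu_kd-k^{-11}d^2\le\nu_k^2k^{11}/4\le9(k+10)^{-3}.$$
This proves (4). Next, $x\omega_k(x)\le\nu_kq_{k+1}\le6/(k+10)$. If $A\ge q_{k+2}$ and $\omega_k(x)>0$, then $A-x\ge q_{k+2}-q_{k+1}\ge6k^5$. The subtracted term is then at least $36/k$, which proves (5). ∎

**Step 2: The market.** Every consumption set is $[0,nq_n]$. There are two kinds of consumers.

- Each vertex $v\in U\cup W$ and label $\ell\in\Sigma$ has a *label consumer*, with consumption $y_{v\ell}$. Write $z_v=\sum_\ell y_{v\ell}$.
- Each edge $e$, tier $k$ and subset $S\subseteq\Sigma$ has a *buyer*, with consumption $x_{ekS}$.

Under $\mathbb P_k$, the set $S$ contains each label independently with probability $1/k$. Let $\alpha_k=q_k/q_n$. For $e=(u,v)$, define
$$A_{ekS}=\alpha_kz_u+(1-\alpha_k)\,k\sum_{\ell\in S}y_{u\ell},$$
$$P_e=(z_u-z_v)^2+\sum_{\ell'\in\Sigma}\Bigl(y_{v\ell'}-\sum_{\ell:\pi_e(\ell)=\ell'}y_{u\ell}\Bigr)^2 .$$
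Then
$$\mathbb E_kA_{ekS}=z_u,\qquad \operatorname{Var}_kA_{ekS}\le k\sum_\ell y_{u\ell}^2. \tag{6}$$

Let $\mathbf x$ collect all consumptions. Define the symmetric matrix $\mathbf C\succeq0$ by
$$\mathbf x^\top\mathbf C\mathbf x=\frac1{|E|}\sum_e\Bigl[P_e+\sum_{k=2}^nk^{-11}\,\mathbb E_k(x_{ekS}-A_{ekS})^2\Bigr]. \tag{7}$$
Its diagonal is positive. Set $\delta=1$, $g_{ij}=-C_{ij}$ for $i\ne j$, and $\mu_i=\frac{\kappa_0}{\kappa_0-1}C_{ii}$. This gives
$$\mathbf M=\mathbf C+\mathbf D/\kappa_0\succeq\mathbf D/\kappa .$$

Take $w_i=0$ for label consumers and $w_i=\mathbb P_k(S)\,\omega_k/|E|$ for buyer $(e,k,S)$. These functions are realized by $a_i=w_i(0)$ and $\phi_i(x)=\mu_ix+w_i(0)-w_i(x)$.

The market is symmetric, belongs to $\mathcal M_\kappa$, and has polynomial size for fixed $\kappa$. By Lemma 1, restricting to nonnegative prices does not change $r^\star$. By (1),
$$\mathcal R(\mathbf x)=\frac1{|E|}\sum_e\Gamma_e-\frac{\sum_iC_{ii}x_i^2}{\kappa_0-1},\qquad \Gamma_e=\sum_{k=2}^n\mathbb E_k\Delta_k(x_{ekS},A_{ekS})-P_e. \tag{8}$$

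**Step 3: Satisfiable instances have $r^\star\ge6\ln n-57$.** Given a satisfying labeling, set $y_{v\ell}=q_n\mathbf 1\{\ell=\ell_v\}$ and $x_{ekS}=A_{ekS}$. This is feasible because $A_{ekS}\le kq_n$, and every square in (7) vanishes.

With probability $1-1/k$, we have $\ell_u\notin S$ and hence $x_{ekS}=q_k$. Note that $\nu_k=\int_{k+10}^{k+11}6t^{-7}dt$, and that $(1-1/k)q_k\ge(k-1)^6\ge(t-12)^6$ on this interval. By Bernoulli's inequality,
$$\Gamma_e\ge\int_{12}^{n+11}\frac6t\Bigl(1-\frac{12}t\Bigr)^6dt\ge\int_{12}^{n+11}\frac6t\Bigl(1-\frac{72}t\Bigr)dt\ge6\ln n-51 .$$

The sum $\sum_iC_{ii}x_i^2$ is obtained from (7) by expanding each square in the consumption variables and deleting the cross terms. Each $P_e$ contributes $4q_n^2$. Each buyer's square contributes $2A_{ekS}^2$, and $\mathbb E_kA_{ekS}^2\le kq_n\cdot q_n$. Therefore
$$\sum_iC_{ii}x_i^2\le\Bigl(4+2\sum_{k\ge2}k^{-10}\Bigr)q_n^2\le5\kappa_0 .$$
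The term subtracted in the formula for $\mathcal R$ in (8) is thus at most $6$.

**Step 4: Every edge with $\Gamma_e>1$ can be decoded.** Fix any feasible $\mathbf x$ and an edge $e=(u,v)$. Write
$$z=z_u,\qquad s=\min\{n+3,\lfloor z^{1/6}\rfloor\}.$$

First consider the tiers $k\ge s-2$. If there are any, then $s<n+3$, so $z<(s+1)^6$. By (4), (6) and telescoping, their total contribution to $\Gamma_e$ is at most
$$\frac z{(s+8)^6}+\sum_{j\ge s+8}\frac9{j^3}\le\frac{s+1}{s+8}+\frac9{2(s+7)^2}\le1-\frac6{s+8}. \tag{9}$$
The final bound also holds when there are no such tiers.

The remaining tiers, $2\le k\le s-3$, exist only if $s\ge5$. If there are none, (9) gives $\Gamma_e\le1$. Otherwise put $\beta=1/(3s^4)$ and distinguish three cases.

*Case 1: $\max_\ell y_{u\ell}\le\beta z$.* By (6), $\operatorname{Var}_kA_{ekS}\le k\beta z^2$. For the remaining tiers, $q_{k+2}\le(s-1)^6\le(1-1/s)z$. Chebyshev's inequality gives
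$$\mathbb P_k(A_{ekS}<q_{k+2})\le k\beta s^2 .$$
By (5), these tiers contribute at most $6\beta s^3=2/s\le6/(s+8)$. With (9), this gives $\Gamma_e\le1$.

*Case 2: $P_e\ge(\beta z/2)^2$.* Since $z\ge s^6$, we have $P_e\ge s^4/36\ge s$. By (5), the remaining tiers contribute at most $s/2$. Again $\Gamma_e\le1$.

*Case 3: neither condition holds.* Let $\ell_u$ maximize $y_{u\ell}$, with ties broken in a fixed order. Then $y_{u\ell_u}>\beta z$, and each square in $P_e$ is less than $(\beta z/2)^2$. Since consumptions are nonnegative,
$$y_{v,\pi_e(\ell_u)}>\beta z/2,\qquad z_v\le2z .$$

Only Case 3 allows $\Gamma_e>1$. Hence
$$\Gamma_e>1\quad\Longrightarrow\quad\frac{y_{v,\pi_e(\ell_u)}}{z_v}\ge\frac\beta4\ge\frac1{12(n+3)^4}. \tag{10}$$

**Step 5: Instances of value at most $\tau$ have $r^\star\le1+1/n$.** Give each $u\in U$ its maximizing label $\ell_u$. Give each $v\in W$ the label $\ell'$ with probability $y_{v\ell'}/z_v$, choosing arbitrarily if $z_v=0$.

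The expected fraction of satisfied edges is at most $\tau$. By (10), the fraction of edges with $\Gamma_e>1$ is therefore at most $12(n+3)^4\tau=n^{-2}$. Every edge has $\Gamma_e\le n$ by (5). Thus (8) gives $\mathcal R(\mathbf x)\le1+1/n$.

**Step 6: The gap.** Since $n>10^4$ and $\kappa<(n+1)^{12}$,
$$\frac{6\ln n-57}{1+1/n}\ge6\ln n-58\ge\tfrac12\ln\kappa-59 .$$
This proves hardness of approximating $r^\star$.

Because $\mathbf G$ is symmetric, $\mathbf x^\star(\mathbf p)$ maximizes the strongly concave potential
$$\sum_i\int_0^{x_i}(w_i(t)-p_i)\,dt-\tfrac12\mathbf x^\top\mathbf M\mathbf x .$$
So $r(\mathbf p)$ can be evaluated to any required accuracy in polynomial time. Prices achieving the factor $\frac12\ln\kappa-60$ would therefore also distinguish the two kinds of instances. ∎

## C Proof of Theorem 2

**Step 1: Solving the relaxation.** Point masses are admissible in (3), so $\max\Phi\ge r^\star$. Rewrite (3) as
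$$\Phi(\mathbf X)=\sum_i\mathbb E\bigl[R_i(X_i)-t_0^2\mu_iX_i^2\bigr]-\mathbf z^\top(\mathbf M-t_0^2\mathbf D)\mathbf z,$$
where $\mathbf M-t_0^2\mathbf D\succeq0$.

On the $j$th linear piece $[b_{ij},b_{i,j+1}]$ of $\phi_i$, the bracketed function has the form $c_{ij}x-d_{ij}x^2$ with $d_{ij}>0$. By Jensen's inequality, one atom per piece suffices. Let its mass be $\theta_{ij}$ and its location be $\zeta_{ij}/\theta_{ij}$. The objective becomes
$$\sum_{i,j}\Bigl(c_{ij}\zeta_{ij}-d_{ij}\frac{\zeta_{ij}^2}{\theta_{ij}}\Bigr)-\mathbf z^\top(\mathbf M-t_0^2\mathbf D)\mathbf z,\qquad z_i=\sum_j\zeta_{ij},$$
with $0/0=0$. The constraints are $\theta_{ij}\ge0$, $\sum_j\theta_{ij}=1$ and $b_{ij}\theta_{ij}\le\zeta_{ij}\le b_{i,j+1}\theta_{ij}$.

This is a Lipschitz concave function on a rational polytope. The ellipsoid method finds a feasible point within $2^{-L}$ of the optimum in time polynomial in $L$ and the input length (Grötschel et al., 1988).

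Now fix the atom locations and the means, and reoptimize the masses. For each consumer this is a linear program with two equality constraints, so a basic optimum uses at most two atoms.

**Step 2: The rounding inequality.** We claim that
$$\mathbb E\mathcal R(\mathbf Y)+\int_{t_0}^1\mathcal R(t\mathbf z)\,\frac{dt}t\ \ge\ \Phi(\mathbf X). \tag{11}$$

By construction, $\mathbb EY_i=t_0z_i$ and $0\le Y_i\le x_i^+$. When $Y_i$ is random, the coefficient of $X_i-x_i^-$ lies in $(0,t_0]$. Hence $\operatorname{Var}Y_i\le t_0^2\operatorname{Var}X_i$. By (2), the quadratic terms subtracted on the left of (11) total at most
$$\frac{1+t_0^2}2\,\mathbf z^\top\mathbf M\mathbf z+t_0^2\sum_i\mu_i\operatorname{Var}X_i .$$
This is no more than the amount subtracted in (3). It remains to show, for each consumer and with the index dropped, that
$$\mathbb ER(Y)+\int_{t_0}^1R(tz)\,\frac{dt}t\ge\mathbb ER(X). \tag{12}$$

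The case $z=0$ is trivial. Otherwise let $\chi(y)=y\mathbf 1\{y\le x^-\}$. Since $w$ is nonincreasing,
$$R(y)\ge w(x^+)\,y+\bigl(w(x^-)-w(x^+)\bigr)\chi(y)\qquad(0\le y\le x^+),$$
with equality at $x^-$ and $x^+$. The function $y\mapsto y$ satisfies (12) with equality, and the coefficient of $\chi$ is nonnegative. So it suffices to check (12) for $\chi$.

- If $x^-\ge t_0z$, the left side equals $t_0z+\int_{t_0}^{x^-/z}z\,dt=x^-\ge\mathbb E\chi(X)$.
- If $x^-<t_0z$, then $Y=x^-$ whenever $X=x^-$. Thus $\mathbb E\chi(Y)\ge\mathbb E\chi(X)$, and the integral is nonnegative.

This proves (11).

**Step 3: The guarantee.** Formula (2) evaluates all conditional expectations of $\mathcal R(\mathbf Y)$. We obtain $\mathbf y$ by fixing the coordinates one at a time, always taking the better value. The function $t\mapsto\mathcal R(t\mathbf z)$ is piecewise quadratic with polynomially many pieces, so it can be maximized exactly.

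The weights on the left of (11) total $1+\ln(1/t_0)$. The returned point therefore satisfies
$$\mathcal R(\mathbf x)\ge\frac{r^\star-2^{-L}}{1+\ln(1/t_0)} .$$

If all $w_i(0)\le0$, then $\mathbf x=\mathbf 0$ is optimal and we return it. Otherwise, selling to one consumer with $w_i(0)>0$ shows that $r^\star\ge2^{-L_0}$, with $L_0$ polynomial in the input length. Choose $L\ge L_0+\log_2(2/\varepsilon)$ and $t_0\ge e^{-\varepsilon/2}\kappa^{-1/2}$. Lemma 1 completes the proof. ∎

**The factor 4 for nonpositive $\mathbf G_s$.** Take $\mathbf X$ from Step 1, and let $x_i$ maximize $R_i$ over $\{0,x_i^-/2,z_i/2\}$. Monotonicity of $w_i$ gives $R_i(y/2)\ge R_i(y)/2$. Together with $x_i^+\,\mathbb P(X_i=x_i^+)\le z_i$, it also gives
$$\mathbb ER_i(X_i)\le\max\{R_i(x_i^-),0\}+\max\{R_i(z_i),0\}\le4R_i(x_i).$$
Here $\mathbf M$ is entrywise nonnegative and $\mathbf 0\le\mathbf x\le\mathbf z/2$, so $\mathbf x^\top\mathbf M\mathbf x\le\mathbf z^\top\mathbf M\mathbf z/4$. Hence $\mathcal R(\mathbf x)\ge\Phi(\mathbf X)/4$. ∎

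## D Markets with a common utility

### D.1 Proof of Theorem 3

For $0<x\le\bar x/2$, convexity gives $h(x)-h(0)\le V(x)\le x\phi(\bar x/2)$. Hence $V$ extends continuously to $[0,\bar x]$, with $V(0)=0$ and possibly $V(\bar x)=+\infty$. With this extension,
$$r^\star=\max_{\mathcal X}\mathcal R,\qquad \mathcal R(\mathbf x)=\sum_i\bigl(a_ix_i-V(x_i)\bigr)+\delta\mathbf x^\top\mathbf G_s\mathbf x .$$

If $V''\ge2\lambda$, then $V(x)-\lambda x^2$ is convex and vanishes at $0$. Its quotient by $x$, namely $\phi(x)-\lambda x$, is therefore nondecreasing. This proves $\lambda^\star\le\mu$. The Hessian of $\mathcal R$ is $2\delta\mathbf G_s-\operatorname{diag}(V''(x_i))$, which proves part 1. We turn to part 2.

**Step 1: A pair of consumers with exactly two optimal states.** Choose $\lambda_1\in(\max\{\lambda^\star,0\},\lambda)$ and an interior point $x_0$ with $V''(x_0)<2\lambda_1$. Two consumers with intercept $a$ and mutual externality $-\lambda_1$ generate revenue
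$$F(x,x')=a(x+x')-V(x)-V(x')-2\lambda_1xx' .$$
Let $a$ be a subgradient at $x_0$ of the convex envelope of $V(x)+\lambda_1x^2$. Then $x_0$ lies in the convex hull of the maximizers of $x\mapsto F(x,x)$.

If there are two distinct such maximizers, the identity
$$F(x,x')=\tfrac12F(x,x)+\tfrac12F(x',x')+\lambda_1(x-x')^2$$
gives a strictly better point off the diagonal. Otherwise $x_0$ is the maximizer, and a better point is given by
$$F(x_0+d,x_0-d)-F(x_0,x_0)=\bigl(2\lambda_1-V''(x_0)\bigr)d^2+o(d^2).$$
In both cases, $F^\star:=\max F>\max_xF(x,x)$. This strict inequality survives small changes of $(a,\lambda_1)$.

The value $F^\star$ is convex in $(a,\lambda_1)$, so we can perturb these parameters to a point where it is differentiable. Every maximizer $(x,x')$ supplies the subgradient $(x+x',-2xx')$. All maximizers therefore have the same sum and product. Thus there are exactly two, $(s,s')$ and $(s',s)$, and $\sigma:=(s-s')^2>0$.

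**Step 2: Encoding a cut.** For some $\gamma_0>0$, it is NP-hard to estimate within $\gamma_0n$ the maximum cut $\mathrm{MC}(H)$ of an $n$-vertex graph $H$ of maximum degree three (Alimonti and Kann, 2000).

Place one pair at each vertex of $H$, so $N=2n$. For each edge, join the two first members with mutual externality $-\varepsilon$, and do the same for the two second members. With $\delta=1$,
$$\mathcal R=\sum_vF(x_v,x_v')-2\varepsilon\sum_{uv\in E(H)}(x_ux_v+x_u'x_v').$$
Call a profile *pure* if every pair is in one of its two optimal states. A pure profile defines a cut and has revenue
$$K+2\varepsilon\sigma\cdot(\text{cut size}),\qquad K=nF^\star-2\varepsilon|E(H)|(s^2+s'^2).$$

Set $\zeta=\gamma_0\sigma/(12\bar x)$. By compactness, there is $c>0$ such that $F\le F^\star-c$ at every point whose sup-distance from both maximizers is at least $\zeta$. Choose a rational $\varepsilon>0$ with $12\varepsilon\bar x^2\le c$ and $\lambda_1+3\varepsilon<\lambda$. The second inequality bounds the row sums of $|\mathbf G|$, so $\rho(|\mathbf G|)<\lambda$.

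Starting from any profile, move the pairs one at a time to their nearest optimal states. A move of sup-distance $d$ changes the coupling term by at most $12\varepsilon\bar xd$. If $d\ge\zeta$, the gain in $F$ covers this change. Otherwise the move loses at most $\varepsilon\sigma\gamma_0$. Therefore
$$0\le r^\star-K-2\varepsilon\sigma\,\mathrm{MC}(H)\le\varepsilon\sigma\gamma_0n. \tag{13}$$

An estimate of $r^\star$ within $\varepsilon\sigma\gamma_0n/2$ thus gives $\mathrm{MC}(H)$ within $3\gamma_0n/4$. All constants are independent of $H$. Replacing them by sufficiently close rationals adds an arbitrarily small multiple of $n$ to the error, which the remaining slack absorbs. This proves additive hardness. Multiplicative hardness follows because $r^\star=O(n)$. ∎

### D.2 Proof of Corollary 1

Use the markets of Appendix D.1 with logit utility and any $\lambda\in(27/8,4)$. Since $V'(0+)=-\infty$ and $V(1)=+\infty$, both $s$ and $s'$ lie in $(0,1)$. The prices $\mathbf Q(\mathbf x)$ of all pure profiles therefore lie in a box $\mathcal P=[-\bar p,\bar p]^N$, with $\bar p$ independent of $N$. So (13) remains valid when prices are restricted to $\mathcal P$.

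For $\mathbf p\in\mathcal P$, the equilibrium satisfies $|\phi(x_i^\star)|\le|a|+\bar p+\lambda$. It thus lies in a fixed compact subinterval of $(0,1)$. Replace each $\mathcal X_i$ by a slightly larger compact subinterval. The equilibria are unchanged and interior, $\phi$ is Lipschitz on $\mathcal X_i$, and $\mathbf M\succeq(4-\lambda)\mathbf I$.

Suppose an efficient policy has $\mathbb E\,\mathrm{Reg}(T)<\gamma NT$ on all but finitely many of these markets, at a polynomial horizon $T$. We can simulate it in polynomial time, because the best-response map contracts in the sup norm with factor at most $\lambda/4$.

Regret is nonnegative. By Markov's inequality, with probability at least $3/4$,
$$r^\star-4\gamma N\le\max_{t\le T}r(\mathbf p^t)\le r^\star .$$
For sufficiently small $\gamma$, (13) turns this into an estimate of $\mathrm{MC}(H)$ within $\gamma_0n$. That would imply NP ⊆ BPP. ∎
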